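# Faster Approximation of the Quadratic Programming SDP using Multiplicative Weights with Complex Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

*We give a randomized algorithm for the semidefinite relaxation MAXQP of a symmetric $n\times n$ matrix with nonnegative diagonal. It returns feasible primal and dual solutions with relative gap $\varepsilon$. Counting real arithmetic operations, it takes time $n^{2+o(1)}/\varepsilon$ for $\varepsilon\ge n^{-1/6}$. For positive semidefinite or bipartite matrices it takes time $n^{2+o(1)}/\varepsilon^{3/4}$ for $\varepsilon\ge n^{-1/5}$. With $N\ge n$ nonzero entries and any $\varepsilon\le 1/2$, the two cases take time $\tilde O(N/\varepsilon^4)$ and $\tilde O(N/\varepsilon^{13/4})$. In place of a new eigenvector computation in every iteration, the algorithm extends a single product of resolvents with complex step sizes.*

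## 1. Introduction

Let $A\neq0$ be a real symmetric $n\times n$ matrix with nonnegative diagonal and at most $N\ge n$ nonzero entries. Maximizing $x^TAx$ over $\{\pm1\}^n$ has the semidefinite programming (SDP) relaxation

$$\alpha^*=\max\{A\bullet X:\ X\succeq0,\ X_{ii}\le1\text{ for all }i\}.\tag{MAXQP}$$

It underlies approximation algorithms for MAXCUT [14], the cut norm [2] and correlation clustering [10].

Interior point methods solve it with $\tilde O(\sqrt n)$ matrix factorizations [15], where $\tilde O$ hides powers of $\log(n/\varepsilon)$. With the matrix multiplication bound $\omega\le9/4$ [21], this is time $\tilde O(n^{2.75+o(1)})$. Recent general solvers [22] have larger exponents here. A bound of matrix multiplication time was announced in [5].

The multiplicative weights (MW) method avoids factorizations. Klein and Lu [16] applied it to MAXCUT. Arora, Hazan and Kale [3, Theorem 3] treated all of (MAXQP). With the normalization $\sum_{ij}|A_{ij}|=1$, they obtain relative error $\varepsilon$ in time

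$$\tilde O\left(\frac{n^{1.5}}{\varepsilon^{2.5}}\min\left\{N,\frac{n^{1.5}}{\varepsilon\alpha^*}\right\}\right).$$

Later algorithms run in nearly linear time but have additive error. Improving on [4], Lee and Padmanabhan [17] reach error $\varepsilon\sum_{ij}|A_{ij}|$ in time $\tilde O(N/\varepsilon^{3.5})$. Other additive guarantees appear in [7, 9]. The distinction matters for signed matrices: the normalized optimum is about $n^{-1/2}$ for random signs and can be as small as $1/n$.

**Our work.** We obtain relative error in nearly linear time. On dense inputs, with $\varepsilon$ not too small, the dependence on $1/\varepsilon$ is linear or better. There are three ingredients.

First, we maintain a product of resolvents, gaining one factor per iteration, as in Oja's rule [20]. The factors do not commute. We run many complex step sizes side by side and derive a dual solution from the three-lines theorem. This adapts the proof of the multivariate Golden–Thompson inequality by Sutter, Berta and Tomamichel [23].

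Second, the weights are updated implicitly, as in the exponential method of multipliers [25], with a correction in the style of mirror-prox [19]. This removes the dependence on the width. The implicit equation reduces to convex problems in a low-rank factor, which we solve by accelerated coordinate descent [18]. Such factors, and coordinate methods on them, were studied in [8, 11].

Third, we see the product only through random sketches, and weights fitted to one sketch may be wrong for the product itself. We use each sketch once, as in [6], and remove the overfitting by an $\ell_1$ version of recursive regularization [1, 12]. The regularizer resembles that of [13].

### 1.1. Overview of our results

Figure 1 lists the running times, which follow from Theorem 2. In their stated ranges, both dense bounds are below the best known cost of one $n\times n$ matrix product.

| Source | Matrices | Time for relative error $\varepsilon$ | Range |
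|---|---|---|---|
| [3] | all | $\tilde O(n^{1.5}\varepsilon^{-2.5}\min\{N,n^{1.5}/(\varepsilon\alpha^*)\})$ | |
| [17] | all | $\tilde O(N/(\varepsilon\alpha^*)^{3.5})$ | |
| [15, 21] | all | $\tilde O(n^{2.75+o(1)})$ | |
| This paper | all | $n^{2+o(1)}/\varepsilon$ | $\varepsilon\ge n^{-1/6}$ |
| This paper | PSD or bipartite | $n^{2+o(1)}/\varepsilon^{3/4}$ | $\varepsilon\ge n^{-1/5}$ |
| This paper | all | $\tilde O(N/\varepsilon^4)$ | |
| This paper | PSD or bipartite | $\tilde O(N/\varepsilon^{13/4})$ | |

**Figure 1. Running times for matrices with nonnegative diagonal and $\sum_{ij}|A_{ij}|=1$.**

Real arithmetic, elementary functions and Gaussian samples have unit cost. We use the bounds $\omega\le 9/4$ [21] and $\omega(1,1,1/2)=2$ [26]; see also [22, Fact 2.1]. By tensoring these two algorithms and splitting into blocks, an $s\times s$ matrix times an $s\times W$ matrix costs $s^{o(1)}(s^2+s^{7/4}W^{1/2}+s^{5/4}W)$. A *sweep of width $W$* means $\tilde O(\mathcal M(W))$ time, where

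$$\mathcal M(W)=\min\left\{NW,\ n^{o(1)}\left(n^2+n^{7/4}W^{1/2}+n^{5/4}W\right)\right\}.$$

In particular, $\mathcal M(W)\le n^{2+o(1)}$ for $W\le n^{1/2+o(1)}$.

## 2. A description of the method

For vectors $y,p,d,z$, we write $Y,P,D,Z$ for the corresponding diagonal matrices, and we put $S(y)=Y-A$. Call $y$ *feasible* if $S(y)\succeq0$; this forces $y\ge0$. By duality, $\alpha^*$ is the minimum of $\|y\|_1$ over feasible $y$. Since the diagonal of $A$ is nonnegative, some optimal $X$ has unit diagonal. Define

$$\mathcal L(X,q)=A\bullet X+\sum_iq_i(1-X_{ii}),\qquad \mathrm{KL}(q\|p)=\sum_i\left(q_i\ln\frac{q_i}{p_i}-q_i+p_i\right).$$

If $q$ is feasible and $X\succeq0$, then $\mathcal L(X,q)\le\|q\|_1$.

Assume $n\ge2$ and $0<\varepsilon\le1/2$, and let $L=\lceil C\ln(n/\varepsilon)\rceil$. A quantity is *polynomial* if it is $(nL/\varepsilon)^{O(1)}$, with constants independent of $C$. We choose the constant $C$ so that every polynomial quantity below is at most $2^{L/2}$. An error is *negligible* if it is at most a polynomial times $e^{-L^2}$. "With high probability" allows a failure probability of a polynomial times $e^{-L}$.

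**Step I: Normalization.** Given a feasible $y$, put $d=y+(\|y\|_1/n)\mathbf 1$, and divide $A$ and $d$ by $2\|y\|_1$. Then

$$A\preceq D,\qquad \mathbf{Tr}(D)=1,\qquad d_i\ge\frac1{2n}.\tag{1}$$

The $2\times2$ minors of $D-A$ show that $|A_{ij}|\le1$. For a complex matrix $V$ with rows $v_i$, let $\|V\|_D^2=\sum_id_i\|v_i\|^2$. Inner products of matrices are $\langle U,V\rangle=\mathrm{Re}\,\mathbf{Tr}(U^*V)$.

**Step II: Complex resolvent steps.** A *phase* of the algorithm has two parameters, $r\in[\varepsilon,1/2]$ and $Q\in[1,12L/\varepsilon]$. They determine

$$T=\lceil32L^3Q\rceil,\quad \eta=\frac1{8L^2r},\quad\beta=\frac r{32L^3},\quad\tau=\frac{\beta r}{nT},\quad\sigma=\frac1{\sqrt T},\quad\delta=\frac\sigma{32L^3}.$$

Let $J=1+L(T+L+2)$. The *nodes* are

$$\zeta_j=1+\mathrm iL\cos\frac{\pi j}{J-1},\qquad 0\le j<J.$$

A *state* is a complex matrix $U$ with $n$ rows, each of whose columns is labelled by a node. The columns labelled $\zeta_j$ form the block $U^{(j)}$. The state $R(y)U$ is obtained by replacing each column $u$, with label $\zeta$, by the solution $v$ of

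$$(D+\eta\zeta S(y))\,v=Du.\tag{2}$$

Let $x(y;U)$ be the vector of squared row norms of $R(y)U$.

**Step III: Sketches.** Let $k=\lceil(20L^2/(\beta\delta))^2\rceil$. A *sketch* $\hat U$ of $U$ has blocks $U^{(j)}G_j/\sqrt k$. Each $G_j$ has $k$ columns, and all entries are independent real standard Gaussians. Sketching commutes with $R(y)$.

**Step IV: The MW algorithm.** Start with weights $p_0$ and an empty state $V_0$. For $t=1,\dots,T$, do the following.

1. Form $U_t$ by appending a copy of $I/\sqrt{JT}$ to each of the $J$ blocks of $V_{t-1}$.
2. Let $\chi_i(y)=1+\beta^{-1}\ln(y_i/p_{t-1,i})$. Using $L$ unused sketches of $U_t$, ORACLE finds $y_t\ge e^{-2\beta}p_{t-1}$ such that
$$\|x(y_t;U_t)-\chi(y_t)\|_\infty\le\sigma/2.\tag{3}$$
3. Put $V_t=R(y_t)U_t$. Take an unused sketch $\hat V_t$, with squared row norms $\hat x_t$, and set
$$p_{t,i}=p_{t-1,i}\,e^{\beta(\hat x_{t,i}-1)}+\tau.$$

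The output is

$$X=\frac1T\sum_t\mathrm{Re}(\hat V_t\hat V_t^*),\qquad \bar y=\frac1T\sum_ty_t+\frac L{\eta T}\,d.$$

The real and imaginary parts of the $\hat V_t$ give a factorization of $X$.

The states themselves are never stored. We keep $T(L+1)$ independent sketches from the start, and update all unused ones together. On a sketch, the first operation amounts to adding independent Gaussians of variance $1/(JTk)$ to the entries.

**Theorem 1** *Assume (1). Let $p_0$ be feasible, with $\|p_0\|_1\le2$ and $p_0\ge rd/T$. A phase takes $\tilde O(Q/\sqrt r)$ sweeps of width $\tilde O(Q^3/r^2)$. With high probability, $\bar y$ is feasible, $\bar y\ge rd/T$, and for all $q\ge0$,*

$$\|\bar y\|_1\le\mathcal L(X,q)+\frac1Q\left(r+\frac{\mathrm{KL}(q\|p_0)}r\right).\tag{4}$$

**Step V: Restarting.** Phases of constant accuracy find a good scaling $D$. After that, one phase with $r=1/2$ solves any instance. A smaller $r$ is better when $p_0$ is close to an optimal dual solution. The possible gain depends on the range of the objective. Let $\alpha_*$ be the minimum of $A\bullet X$ over $X\succeq0$ with unit diagonal, and put

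$$\kappa=\min\left\{\frac1\varepsilon,\ \max\left\{1,\frac{\alpha^*-\alpha_*}{\alpha^*}\right\}\right\}.$$

Our main result is proved in Section 5.

**Theorem 2** *Let $A\ne0$ be symmetric with nonnegative diagonal, and let $0<\varepsilon\le1/2$. With probability at least $1-1/n$, and without knowing $\kappa$, one can find a feasible solution $X$ of* (MAXQP)*, in factored form, and a feasible $y$ with*

$$\|y\|_1-A\bullet X\le\varepsilon\alpha^*,$$

*in time*

$$\tilde O\left(\kappa^{1/4}\varepsilon^{-3/4}\cdot\mathcal M\left(\kappa^{1/2}\varepsilon^{-5/2}\right)\right).$$

We always have $\kappa\le1/\varepsilon$. If $A\succeq0$, then $\alpha_*\ge0$, so $\kappa=1$. If the support of $A$ is a bipartite graph, as in the Grothendieck and cut norm relaxations, then negating one side gives $\alpha_*=-\alpha^*$, so $\kappa=2$. These three values give Figure 1.

## 3. Implementing ORACLE using coordinate descent

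Fix an iteration. Write $p=p_{t-1}$, $\underline y=e^{-2\beta}p$ and $B=12(2n+3/\eta)\sqrt{nL/\beta}$. In this section we assume

$$P+rD\succeq A,\qquad \tau\le p_i\le3B,\tag{5}$$

and we consider states $U$ with $\|U\|_D^2\le8L/\beta$. Section 4 verifies these conditions.

For a column labelled $\zeta$, put $w=1/(\eta\zeta)$. Then $\mathrm{Re}\,w\ge4r$ and $|w|\le1/\eta$. We write $wV$ for the result of multiplying each column by its own $w$. Equation (2) becomes

$$wD(V-U)+S(y)V=0.\tag{6}$$

**Lemma 1** *Let $y,y'\ge\underline y$, and write $x(y)=x(y;U)$.*

*(a) $S(y)\succeq rY-3rD$, and $R(y)$ has norm at most 2 with respect to $\|\cdot\|_D$.*

*(b) $\langle y-y',x(y)-x(y')\rangle\le0$.*

*(c) On this domain, $x$ and $\chi$ have polynomial Lipschitz constants.*

*(d) If $x_i(y)\ge1/9$, then $y_i\le B$. If $\|x(y)-\chi(y)\|_\infty\le1/2$, then $y_i\le3B$ and $x_i(y)\le2L/\beta$ for all $i$.*

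PROOF: (a) Let $c=(1-r)e^{-2\beta}\ge1-2r$. By (5) and $A\preceq D$,

$$(1-r)Y\succeq cP\succeq c(A-rD)\succeq A-3rD.$$

Hence $H=\eta D^{-1/2}S(y)D^{-1/2}\succeq-I/4$, and $\|(I+\zeta H)^{-1}\|\le2$ at every node.

(b) Let $V=R(y)U$, $V'=R(y')U$ and $E=V-V'$. Subtracting the two instances of (6) gives

$$wDE+S\left(\tfrac{y+y'}2\right)E+\tfrac12(Y-Y')(V+V')=0.$$

Take the inner product with $E$. The first two terms together are nonnegative, by (a) and $\mathrm{Re}\,w\ge4r$. The last term gives $\frac12\langle y-y',x(y)-x(y')\rangle$.

(c) For $x$, use (a) and the columnwise identity $E=-\eta\zeta R(y)D^{-1}(Y-Y')V'$. For $\chi$, use $\underline y_i\ge\tau/2$.

(d) The rows of $U$ have norm at most $a=4\sqrt{nL/\beta}$, and those of $V$ have norm at most $2a$. Row $i$ of $YV=AV+wD(U-V)$ gives $y_i\sqrt{x_i(y)}\le(2n+3/\eta)a=B/3$. This proves the first claim.

For the second, either $y_i\le p_i\le3B$, or $\chi_i(y)\ge1$ and the first claim applies. Then $x_i(y)\le3/2+\beta^{-1}\ln(3B/\tau)\le2L/\beta$. □

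We use the following result of Lin, Lu and Xiao [18]. Let

$$F(V)=\tfrac12\langle V,MV\rangle+\langle V',V\rangle+\sum_ih_i(v_i),$$

where the $h_i$ are convex and $M$ is real with $M\succeq\mu\,\mathrm{Diag}(M)\succ0$. After $m$ steps of their accelerated proximal coordinate method, the expected excess of $F$ over its minimum is at most $2(1-\sqrt\mu/n)^m$ times the initial excess. The method stores two matrices $V_1,V_2$. A step picks a uniformly random $i$, reads row $i$ of $MV_1$ and $MV_2$, evaluates a proximal map of $h_i$, and changes only row $i$ of $V_1$ and $V_2$.

**Lemma 2** *Let $\phi(y)=(\phi_i(y_i))_i$. Suppose each $\phi_i$ is nondecreasing, is at most $1/4$ in absolute value, has a polynomial Lipschitz constant, and can be evaluated in time $\tilde O(1)$. Then*

$$x(y;U)=\chi(y)+\phi(y)$$

*has a unique solution $y\ge\underline y$.*

*If $U$ is given and has $W$ columns, then with high probability $\tilde O(r^{-1/2})$ sweeps of width $W$ find a $y\ge\underline y$ satisfying this equation up to $\delta$ in each coordinate. For a given $y$ with $\underline y\le y\le3B\mathbf 1$, the same time suffices to compute $R(y)U$ with negligible error, by a procedure that treats each column separately.*

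PROOF: *A contraction.* Given nondecreasing functions $f_i:[0,\infty)\to[\underline y_i,\infty)$, define

$$h_i(v)=\frac12\int_0^{\|v\|^2}(f_i(s)-\underline y_i)\,ds,\qquad h(V)=\sum_ih_i(v_i).$$

Each $h_i$ is convex. Its subgradients are the vectors $(y_i-\underline y_i)v$, with $y_i$ between the one-sided limits of $f_i$ at $\|v\|^2$. By Lemma 1(a), the function $\Psi(V)=\frac12\langle V,(S(\underline y)+3rD)V\rangle+h(V)$ is convex. Put $\gamma=r\eta^2$, and consider the map

$$V\mapsto\arg\min_{V'}\ \Psi(V')+\frac1{2\gamma}\left\|V'-V+\gamma\big((w-3r)V-wU\big)\right\|_D^2.\tag{7}$$

Proximal maps are nonexpansive, and

$$|1-\gamma(w-3r)|^2\le1-2\gamma r+\gamma^2/\eta^2=1-1/(64L^4).$$

So (7) is a contraction. Its fixed point $V^\sharp$ satisfies (6), with $y$ given by a subgradient of $h$.

The function $\psi_i=\chi_i+\phi_i$ is continuous, strictly increasing, unbounded above, and negative at $\underline y_i$. Taking $f_i=\psi_i^{-1}$ proves existence. Uniqueness follows from Lemma 1(b).

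*Computing the fixed point.* For the algorithm, let $f_i(s)$ be $\min\{\psi_i^{-1}(s),4B\}$, rounded down to the grid $\underline y_i+\xi\mathbb Z$. Choose $1/\xi$ polynomial, so that $\xi\le1$ and $\psi_i$ changes by at most $\delta/2$ over distance $\xi$.

A proximal map of $h_i$ requires solving $(a+y_i-\underline y_i)v=c$ for given $a>0$ and $c$. This is a monotone scalar equation in $y_i$. Binary search over the grid and one square root solve it exactly.

The quadratic part of (7) has matrix $M=S(\underline y)+(3r+1/\gamma)D\succeq r\underline Y+D/\gamma$. Since $A_{ii}\ge0$, we have $M_{ii}\le\underline y_i+2d_i/\gamma$. Thus $M\succeq r\,\mathrm{Diag}(M)$.

By [18] and Markov's inequality, $\tilde O(n/\sqrt r)$ coordinate steps started at zero evaluate (7) with negligible error, with high probability. Then $O(L^6)$ evaluations give a matrix $\tilde V$ at negligible distance from $V^\sharp$. The same procedure, with $h=0$ and $y$ in place of $\underline y$, computes $R(y)U$ column by column.

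*Recovering $y$.* Let $\mathcal G(V)=wD(V-U)+S(\underline y)V$. The map $V\mapsto\mathrm{prox}_h(V-\mathcal G(V))$ fixes $V^\sharp$ and has a polynomial Lipschitz constant. Applying it to $\tilde V$ gives a matrix $V^+$, negligibly far from $\tilde V$, and a vector $y$ with

$$(Y-\underline Y)V^+=\tilde V-V^+-\mathcal G(\tilde V).$$

So $(y,V^+)$ satisfies (6) with negligible residual. By Lemma 1(a), $s_i=\|v_i^+\|^2$ is negligibly far from $x_i(y;U)$.

Moreover, $y_i$ is within $\xi$ of $\min\{\psi_i^{-1}(s_i),4B\}$. If this minimum were $4B$, we would have $s_i\ge3/4$ and $y_i>B$, contradicting Lemma 1(d). Hence $|\psi_i(y_i)-x_i(y;U)|\le\delta$.

*The cost of $n$ coordinate steps.* Draw their indices $i_1,\dots,i_n$ in advance. With high probability each index occurs $O(L)$ times, so direct evaluation costs $\tilde O(NW)$.

Alternatively, compute $MV_1$ and $MV_2$ once. Step $b$ then needs the corrections $\sum_{a<b}M_{i_bi_a}E_a$, where $E_a$ holds the row changes made in step $a$. Execute the first half of the steps recursively. Add their contribution to the second half by one matrix product, and then execute the second half recursively.

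At recursion scale $s$ there are $O(n/s)$ products of shape $s\times s\times O(W)$. Every exponent of $s$ in their cost is at least 1, so each scale costs at most $n^{o(1)}(n^2+n^{7/4}W^{1/2}+n^{5/4}W)$. Thus $n$ steps take one sweep. □

We next record the accuracy of a sketch. For a standard Gaussian vector $g$ and a real symmetric $M$ with $\|M\|_F\le1/4$,

$$\mathbf E\exp(g^TMg-\mathbf{Tr}\,M)\le\exp(2\|M\|_F^2).\tag{8}$$

This follows by diagonalizing $M$, since $-\frac12\ln(1-2a)-a\le2a^2$ for $|a|\le1/4$.

For a fixed state $V$ and a fixed real symmetric $H$, the quantity $\langle\hat V,H\hat V\rangle$ is a Gaussian quadratic form. Its mean is $\langle V,HV\rangle$, and its matrix satisfies

$$\|M\|_F\le k^{-1/2}\sum_j\|V^{(j)*}HV^{(j)}\|_F.\tag{9}$$

Suppose $H\succeq0$. Applying (8) to $\pm M/(4\|M\|_F)$ shows that, with high probability, the relative error is at most $5L/\sqrt k\le\beta\delta/(4L)$. In particular, a squared row norm of at most $2L/\beta$ is estimated within $\delta/2$.

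This estimate holds only at weights chosen independently of the sketch. The next lemma uses it only at such weights.

**Lemma 3** *Let $\|U\|_D^2\le3L/\beta$. Given $L$ independent sketches of $U$, each with negligible error, one can find $y\ge\underline y$ satisfying (3), with high probability, in $\tilde O(r^{-1/2})$ sweeps of width $Jk$.*

PROOF: With high probability every sketch has squared $D$-norm at most $8L/\beta$, so Lemmas 1 and 2 apply to it.

Put $\Gamma_0(y)=\chi(y)-x(y;U)$. By Lemma 1(c), we can choose $\nu>0$, with $1/\nu$ polynomial, so that moving $y$ by $3n\nu$ in $\ell_1$ changes $\Gamma_0$ by at most $\sigma/4$ in $\ell_\infty$. Let $\lambda=\sigma/(4L^2)=8L\delta$, and define, coordinatewise,

$$\rho(u)=\mathrm{sgn}(u)\min\{L,\ln(1+|u|/\nu)\}.$$

Set $y^0=p$. For $j=1,\dots,L$, let

$$\Gamma_j(y)=\Gamma_{j-1}(y)+\lambda\rho(y-y^{j-1}).$$

Define $\hat\Gamma_j$ by replacing $U$ in $\Gamma_j$ with the $j$th sketch. The added terms total at most $\lambda L^2=\sigma/4$ in absolute value. So Lemma 2 finds $y^j$ with $\|\hat\Gamma_j(y^j)\|_\infty\le\delta$. We return $y^L$.

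Let $z^j$ be the exact zero of $\Gamma_j$, and put $\Delta_j=\|y^j-z^j\|_1$. By Lemma 1(d), all coordinates of all $y^j$ and $z^j$ lie in $[0,3B]$. The truncation in $\rho$ is therefore inactive on their differences. We claim that

$$\Delta_j\le\Delta_{j-1}/2+n\nu.\tag{10}$$

Put $u=z^j-y^{j-1}$. The map $\Gamma_{j-1}$ is monotone by Lemma 1(b). It vanishes at $z^{j-1}$ and equals $-\lambda\rho(u)$ at $z^j$. Hence $\langle\rho(u),z^j-z^{j-1}\rangle\le0$, which gives $\langle\rho(u),u\rangle\le L\Delta_{j-1}$. Since $|\rho(u_i)|\ge1$ whenever $|u_i|\ge2\nu$,

$$\|u\|_1\le2n\nu+L\Delta_{j-1}.\tag{11}$$

The point $z^j$ is independent of the $j$th sketch, and $x_i(z^j;U)\le2L/\beta$. So $\|\hat\Gamma_j(z^j)\|_\infty\le\delta$ with high probability. Let $a=y^j-z^j$. Every summand of $\hat\Gamma_j$ is monotone, so keeping only the last one gives

$$2\delta\Delta_j\ge\lambda\langle\rho(u+a)-\rho(u),a\rangle\ge\lambda\sum_i\frac{a_i^2}{\nu+|u_i|+|a_i|}\ge\frac{\lambda\Delta_j^2}{n\nu+\|u\|_1+\Delta_j}.$$

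Here we used $\rho'(s)=1/(\nu+|s|)$ and the Cauchy–Schwarz inequality. It follows that $\Delta_j\le(n\nu+\|u\|_1)/(2L)$. With (11), this proves (10).

Since $\Delta_0\le3nB\le2^Ln\nu$, we get $\Delta_L\le3n\nu$. Finally, $\|\Gamma_0(z^L)\|_\infty\le\sigma/4$, so the choice of $\nu$ gives $\|\Gamma_0(y^L)\|_\infty\le\sigma/2$. □

## 4. Analysis of the multiplicative weights algorithm

The next lemma is the reason for the complex nodes. It turns a bound on a product into a bound on a sum, without any commutation assumption.

**Lemma 4** *Let $H_1,\dots,H_m\succeq-I/4$ be real symmetric, with $m\le T$, and put*

$$F(\zeta)=(I+\zeta H_m)^{-1}\cdots(I+\zeta H_1)^{-1}.$$

*If $\|F(\zeta_j)\|\le b$ at every node, then $\sum_sH_s\succeq-(1+\ln(Jb+1))I$.*

PROOF: Fix a real unit vector $a$, and let $f(\zeta)=a^TF(\zeta)a$. For $0\le\mathrm{Re}\,\zeta\le2$, each factor has norm at most 2. So $f$ is analytic there, and $|f|\le2^T$. On the imaginary axis each factor is a contraction, so $|f|\le1$.

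We use two facts about interpolation at the $J$ Chebyshev points [24, Theorems 8.2 and 15.2]. If a function is analytic and bounded by $M$ in the Bernstein ellipse of parameter $\varrho$, its interpolation error on $[-1,1]$ is at most $4M\varrho^{1-J}/(\varrho-1)$. The Lebesgue constant is at most $1+\frac2\pi\ln J\le J$.

Apply these to $s\mapsto f(1+\mathrm iLs)$, with $\varrho=1+1/L$. This ellipse lies in $|\mathrm{Im}\,s|\le1/L$, and $\varrho^L\ge2$. The error is therefore at most $L2^{-L}\le1$. Hence $|f(1+\mathrm i\theta)|\le Jb+1$ for $|\theta|\le L$.

Now let $g(\zeta)=f(\zeta)\exp(1-\cos\zeta)$. At $\zeta=s+\mathrm i\theta$, the second factor has modulus $\exp(1-\cos s\cosh\theta)$. Thus $g$ is bounded on the strip $0\le s\le1$, and $|g|\le1$ when $s=0$. For $|\theta|>L$ we have $\cos1\cosh\theta\ge e^L/4\ge T$. So $|g|\le e(Jb+1)$ on the whole line $s=1$.

Hadamard's three-lines theorem gives $|g(s)|\le(e(Jb+1))^s$ for $s\in[0,1]$. Since $g(0)=1$ and $g'(0)=-a^T(\sum_sH_s)a$, letting $s\to0$ proves the lemma. □

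PROOF: **[Theorem 1]** Write $S_t=S(y_t)$. An unused sketch has had no influence on the weights, because the linear solver treats columns separately. Its Gaussian entries are therefore independent of the current state. We stop the analysis at the first failed high-probability event; there are polynomially many such events.

*Invariants.* We prove by induction that

$$P_t+rD\succeq A,\qquad\tau\le p_{t,i}\le2B+t\tau,\qquad\|V_t\|_D^2\le2L/\beta.\tag{12}$$

These hold for $t=0$. At time $t-1$ they imply (5) and $\|U_t\|_D^2=\|V_{t-1}\|_D^2+1/T\le3L/\beta$.

They also control numerical errors. Block $j$ of $V_t$ contains $R(y_t)\cdots R(y_s)/\sqrt{JT}$ for every $s\le t$. So the last bound in (12) implies that each such product, at each node, has norm at most

$$\sqrt{4nJTL/\beta}\tag{13}$$

with respect to $\|\cdot\|_D$. Applied at time $t-1$, this shows that the errors from earlier linear solves remain negligible.

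Lemma 3 now gives (3). Lemma 1(d) gives $y_t\le3B\mathbf 1$ and $x_i(y_t;U_t)\le2L/\beta$, which proves the last invariant. The sketch estimate then yields

$$|\hat x_{t,i}-\chi_i(y_t)|\le\sigma,\qquad p_{t,i}=y_{t,i}\,e^{\beta(\hat x_{t,i}-\chi_i(y_t))}+\tau.\tag{14}$$

If $x_i(y_t;U_t)\ge1/9$, then $y_{t,i}\le B$, so $p_{t,i}\le2B+\tau$. Otherwise $\hat x_{t,i}<1$, so $p_{t,i}\le p_{t-1,i}+\tau$. This proves the second invariant.

For the first, apply Lemma 4 to the matrices $\eta D^{-1/2}S_sD^{-1/2}$, using the polynomial bound (13). For every $a\le t$,

$$\sum_{s=a}^tS_s\succeq-\frac L\eta D.\tag{15}$$

Let $\ell=16L^3$, so that $\beta\ell=L/(\eta\ell)=r/2$. We have $p_s\ge e^{-\beta}p_{s-1}$ and, by (14), $p_s\ge e^{-\beta}y_s$. If $t\ge\ell$, then $p_t$ is at least $e^{-r/2}$ times the average of the last $\ell$ vectors $y_s$. By (15) and $A\preceq D$,

$$P_t\succeq e^{-r/2}(A-rD/2)\succeq A-rD.$$

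If $t<\ell$, the same conclusion follows from $P_t\succeq e^{-r/2}P_0\succeq e^{-r/2}A$. This completes the induction.

Taking $a=1$ and $t=T$ in (15) shows that $\bar y$ is feasible. Its definition gives $\bar y\ge rd/T$.

*The primal loss.* Since $\mathrm{Re}\,\zeta=1$, equation (2) gives

$$\|U_t\|_D^2=\|V_t\|_D^2+2\eta\langle V_t,S_tV_t\rangle+\|U_t-V_t\|_D^2.$$

Summing over $t$ yields $\eta\sum_t\langle V_t,S_tV_t\rangle\le1/2$.

In each block, $\eta V^*S_tV=\zeta^{-1}V^*D(U-V)$ has Frobenius norm at most $6\|U\|_D^2$. By (9), the Gaussian form $\eta\langle\hat V_t,S_t\hat V_t\rangle$ has $\|M\|_F\le18L/(\beta\sqrt k)\le\delta$. Apply (8) conditionally in each iteration, and note that $2T\delta^2\le1$. The sum of the deviations exceeds $L$ with probability at most $e^{1-L}$. Including numerical errors,

$$\sum_t\langle\hat V_t,S_t\hat V_t\rangle\le\frac{L+1}\eta\le9L^3r.\tag{16}$$

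*The dual loss.* By the definition of $\chi$, we have $p_{t-1,i}\ge y_{t,i}(1-\beta(\chi_i(y_t)-1))$. Combine this with (14) and $e^a\le1+a+a^2$, valid for $|a|\le1$:

$$p_{t,i}-p_{t-1,i}\le y_{t,i}\left(\beta(\hat x_{t,i}-1)+\beta^2/T\right)+\tau.$$

Also $\ln(p_{t,i}/p_{t-1,i})\ge\beta(\hat x_{t,i}-1)$. Hence, for every $q\ge0$,

$$\mathrm{KL}(q\|p_t)-\mathrm{KL}(q\|p_{t-1})\le\beta\langle y_t-q,\hat x_t-\mathbf 1\rangle+\frac{\beta^2}T\|y_t\|_1+n\tau.$$

Sum over $t$, and substitute $\langle y_t,\hat x_t\rangle=\langle\hat V_t,S_t\hat V_t\rangle+\langle\hat V_t,A\hat V_t\rangle$. With $m=\frac1T\sum_t\|y_t\|_1$, inequality (16) and $\mathrm{KL}(q\|p_T)\ge0$ give

$$\left(1-\frac\beta T\right)m\le\mathcal L(X,q)+\frac{\mathrm{KL}(q\|p_0)}{\beta T}+\frac{(9L^3+1)r}T.$$

The choice $q=p_0$ shows that $m\le4$, so $\beta m\le r$. Now (4) follows from $\|\bar y\|_1=m+8L^3r/T$ and $T\ge32L^3Q$.

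*Running time.* The sketches have $T(L+1)Jk=\tilde O(Q^3/r^2)$ columns in total. By Lemmas 2 and 3, each of the $T=\tilde O(Q)$ iterations takes $\tilde O(r^{-1/2})$ sweeps of this width. □

## 5. Applications

We now prove Theorem 2. Section 5.1 gives the bound for $\kappa=1/\varepsilon$ on every input, and Section 5.2 improves it for smaller $\kappa$. Together they use $O(\log(n/\varepsilon))$ phases, so the total failure probability is at most $1/n$.

### 5.1. General quadratic programs

PROOF: **[Theorem 2, first part]** Under (1), every $q\ge0$ with $\|q\|_1\le1$ has $\mathrm{KL}(q\|d)\le\ln(2n)+1\le L/2$. For such $q$, a phase with $p_0=d$ and $r=1/2$ gives

$$\|\bar y\|_1\le\mathcal L(X,q)+2L/Q.\tag{17}$$

We first find a constant-factor dual solution. The vector $y_i=\sum_j|A_{ij}|$ is feasible. As observed in [3], the matrix with unit diagonal and off-diagonal entries $\mathrm{sgn}(A_{ij})/n$ shows that $\|y\|_1\le n\alpha^*$.

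Normalize as in Step I and run a phase with $Q=8L$. Take $q$ to be an optimal dual solution in (17). In the original units, $\|\bar y\|_1\le\alpha^*+\|y\|_1/2$. After $\lceil\log_2n\rceil$ repetitions we have a feasible $y$ with $\|y\|_1\le3\alpha^*$. This takes $\tilde O(1)$ sweeps of width $\tilde O(1)$.

Normalize with this $y$, so that $1/6\le\alpha^*\le1$. Run a phase with $Q=12L/\varepsilon$. Let $c=\max\{1,\max_iX_{ii}\}$; then $X'=X/c$ is feasible. Take $q=0$ if $c=1$. Otherwise, take $q$ to be the standard basis vector of a coordinate attaining $c$. In both cases,

$$\mathcal L(X,q)=c\,A\bullet X'+1-c\le A\bullet X',$$

because $A\bullet X'\le1$. By (17), $\|\bar y\|_1-A\bullet X'\le\varepsilon/6\le\varepsilon\alpha^*$. The cost is $\tilde O(1/\varepsilon)$ sweeps of width $\tilde O(\varepsilon^{-3})$. □

### 5.2. Quadratic programs with a small range

PROOF: **[Theorem 2, second part]** Let $A_0$ be the off-diagonal part of $A$. We may assume $A_0\ne0$, since otherwise $X=I$ and $y=\mathrm{diag}(A)$ are optimal. The optimum of (MAXQP) for $-A_0$ is $\mathbf{Tr}(A)-\alpha_*\le\alpha^*-\alpha_*$.

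Apply the constant-factor procedure of Section 5.1 to $A$ and to $-A_0$. It gives vectors $y,z$ with

$$Y\succeq A,\quad\|y\|_1\le3\alpha^*,\qquad Z\succeq-A_0,\quad\|z\|_1\le3(\alpha^*-\alpha_*).$$

Put $K=2+\|z\|_1/\|y\|_1$. If $K\ge1/(4\varepsilon)$, then $\kappa=\Omega(1/\varepsilon)$, and Section 5.1 suffices. Otherwise $K=O(\kappa)$, and we continue.

*Shifting the diagonal.* Replace $A$ by $A'=A+Z/(K-1)$. This raises the optimum by $\|z\|_1/(K-1)$. A feasible pair for $A'$ gives one for $A$, with no larger gap, on subtracting $z/(K-1)$ from the dual vector.

Normalize $A'$ using the feasible vector $y+z/(K-1)$, whose norm is at most $6\alpha^*$. In the new units it suffices to reach gap $\varepsilon/12$. Let $\alpha'\le1/2$ be the new optimum. Every feasible $p$ has $p\ge z/(K-1)$, so

$$0\preceq S:=P-A'\preceq P+Z\preceq KP.\tag{18}$$

*The dual solution.* Let $p>0$ be feasible, with gap $g=\|p\|_1-\alpha'$. Let $y^*$ and $X^*=VV^T$ be optimal, where $X^*$ has unit diagonal. Complementary slackness gives $SV=(P-Y^*)V$. By (18), $SP^{-1}S\preceq KS$. Using $\ln a\le a-1$,

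$$\mathrm{KL}(y^*\|p)\le\sum_i\frac{(p_i-y_i^*)^2}{p_i}=\mathbf{Tr}(V^TSP^{-1}SV)\le K\,S\bullet X^*=Kg.$$

Set $r=\sqrt{K\varepsilon}$ and $Q=100K/r$, which lie in the permitted ranges. For a phase started at $p$, inequality (4) reads

$$\|\bar y\|_1\le\mathcal L(X,q)+\frac\varepsilon{100}+\frac{\mathrm{KL}(q\|p)}{100K}.\tag{19}$$

With $q=y^*$, this shows that the gap of $\bar y$ is at most $(g+\varepsilon)/100$. Start at $p=d$, and feed each output into the next phase; the hypotheses of Theorem 1 are preserved. After $O(\log(1/\varepsilon))$ phases we have a feasible $p$ with $g\le\varepsilon/40$.

*The primal solution.* Run one more phase from this $p$. Let $x_i=X_{ii}$, and set

$$s_i=p_i\max\{-1,\ 2K(x_i-1)\},\qquad q=p+s\ge0.$$

Then

$$\mathcal L(X,q)=\|p\|_1-S\bullet X-\langle s,x-\mathbf 1\rangle,\qquad \mathrm{KL}(q\|p)\le\sum_i\frac{s_i^2}{p_i}\le2K\langle s,x-\mathbf 1\rangle.$$

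Since $\|\bar y\|_1\ge\alpha'$, inequality (19) gives

$$S\bullet X+\tfrac12\langle s,x-\mathbf 1\rangle\le g+\varepsilon/100.\tag{20}$$

Let $\mathcal I=\{i:x_i\ge1-1/(2K)\}$. In the factor of $X$, rescale the rows indexed by $\mathcal I$ to unit length. The resulting matrix $X'$ is feasible. Each rescaled row moves by $|\sqrt{x_i}-1|\le|x_i-1|$. So (18) and the triangle inequality give

$$S\bullet X'\le2\,S\bullet X+2K\sum_{i\in\mathcal I}p_i(x_i-1)^2.$$

Together with (20), this yields

$$\|p\|_1-A'\bullet X'=S\bullet X'+\sum_{i\notin\mathcal I}p_i(1-x_i)\le2\,S\bullet X+\langle s,x-\mathbf 1\rangle\le\frac{7\varepsilon}{100}<\frac\varepsilon{12}.$$

Each phase takes $\tilde O(Q/\sqrt r)=\tilde O(K^{1/4}\varepsilon^{-3/4})$ sweeps of width $\tilde O(Q^3/r^2)=\tilde O(K^{1/2}\varepsilon^{-5/2})$. □

## 6. Conclusions and Future Work

Every instance of (MAXQP) with nonnegative diagonal can be solved to relative error $\varepsilon$ in $\tilde O(1/\varepsilon)$ sweeps. For positive semidefinite and bipartite instances, $\tilde O(\varepsilon^{-3/4})$ sweeps suffice.

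The main limitation is the width of a sweep. It restricts the range of $\varepsilon$ in the dense bounds and causes the larger exponents in the sparse ones. Reusing sketches, or using fewer nodes, would improve both. For very small $\varepsilon$, interior point methods remain faster. We have not optimized the logarithmic factors or analyzed bit complexity.

It remains open whether $\tilde O(\varepsilon^{-1/2})$ sweeps suffice. That would match the number of iterations in a single Lanczos eigenvector computation.
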